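# The Exact Value of Repetition for Telling Rules from Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a fixed budget of noisy observations can revisit known types or sample new ones. We ask how much revisiting can ever save when the goal is to decide whether deviations are transient noise, persistent exceptions, or instances of some rule from a class $\mathcal G$. The baseline repeats one probe type and observes every other type once. Over all rule classes and input distributions, we determine the largest factor by which a fixed design can improve on the detection threshold of this baseline. It is an explicit ratio of relative entropies depending only on the noise rate $\eta$ and the prevalence $\rho$ of the rarer state. The factor equals one exactly when $\rho$ is at least a critical prevalence, which increases to $1/3$ as $\eta\to1/2$. Below that prevalence, observing types twice already helps. We also determine the exact factor when repetition may react to the observed tokens. It is asymptotic to $2\eta/\rho$ for rare states, and tends to about $1.12$ for balanced states under heavy noise.

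## 1 Introduction

Before asking which rule explains a set of deviations, a learner may ask whether any rule does. This question can be much cheaper to answer, and the best way to collect data for it may be different.

Anonymous (2027) formalize the setting with *types*, which carry features, and *tokens*, which are noisy readings of a type. Deviations are transient in world $\mathsf N$, persistent but unrelated to the features in world $\mathsf E$, and generated by a rule $g$ in world $\mathsf R_g$. They show that a *sparse* design, with one heavily repeated type and otherwise singletons, recovers the rule at the optimal rate. Their theorem holds up to constants for finite, balanced, approximately equidistant classes. It suggests that repetition has no further use once persistence is established.

Two features of that study lie outside its theorem. Its simulations find that naming the world takes about eleven times fewer tokens than recovering the rule. Its experiments on natural inputs use rare states, such as one domain out of ten. We therefore ask how much the sparse design can lose in naming the world, at arbitrary prevalence and for arbitrary classes.

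Our first result gives the exact answer. Let $D_r$ be the relative entropy between $r$ tokens of a majority-state type and $r$ tokens of a random type. The largest possible loss is the factor

$$V=\max_{r\ge1}\frac{D_r}{rD_1}.$$

Whenever some fixed design succeeds with $B$ tokens, a sparse design succeeds with $(V+\varepsilon)B$ tokens. There are classes for which $B$ tokens suffice while sparse designs with $(V-\varepsilon)B$ tokens can barely beat guessing between $\mathsf E$ and $\mathsf R$.

Our second result locates the transition. We have $V=1$ exactly when $D_2\le2D_1$, so repetition can help if and only if pairs can. This inequality holds at every noise level exactly when the rarer state has prevalence at least $1/3$. Our third result gives the corresponding exact factor for sequential designs.

**Roadmap.**

- Sections 3 and 4 define the problem and give the exact value of repetition.
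- Sections 5 and 6 treat the critical prevalence and sequential designs.
- Section 7 evaluates the formulas.
- The appendix proves all results.

## 2 Related Work

The choice between relabeling and labeling new items has been studied empirically by Sheng et al. (2008) and Lin et al. (2014). Dorner and Hardt (2024) prove that single labels beat majority votes for comparing two given classifiers at large budgets. Lee and Valiant (2021) find the optimal adaptive cost of estimating a fraction $\rho$ of positive coins, and show that nonadaptive methods lose a factor of order $\log(1/\rho)$. Their rates anticipate the orders of growth in our rare-state limits. Lin et al. (2026) find a transition in the retest depth needed to learn a decision from repeated trials. These results concern particular inference problems. Ours gives an exact constant over all composite rule classes, including those whose sample complexity is unknown.

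Distinguishing labels generated by a class from random labels is called refutation, and its computational relation to learning is studied by Vadhan (2017) and Kothari and Livni (2018). Kunisky (2024) compares observation channels in planted detection problems through Fisher information, for tests of low coordinate degree. Our comparison allows all tests, and its extremal alternative is far from the null at the level of a single type.

Our upper bound builds on the idea of replacing one observation at a time, which underlies tensorization of the less-noisy order (Körner and Marton, 1977; Polyanskiy and Wu, 2017). Vandenbroucque et al. (2026) give related tensorization bounds for Rényi divergences. Differentiation in a Poisson sample size is also standard (see Kireeva and Mourrat, 2023). We combine these ideas at a Rényi order just below one, which yields vanishing error probabilities with the constant of relative entropy. Our lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993). The sequential analysis uses the tests of Wald (1945) and expresses sampling cost through the posterior, as in Morris and Strack (2019).

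## 3 Problem Formulation

### 3.1 Types, tokens, and prevalence

Types have independent features $X_i\sim P_X$. Noise signs $\xi_{ij}$ are independent and equal $-1$ with probability $\eta\in(0,1/2)$. We label the rarer state $-1$ and denote its prevalence by $\rho\in(0,1/2]$. Put

$$q=1-2\eta,\qquad \omega=\frac{1+q}{1-q},\qquad v=1-2\rho.$$

A *class of prevalence $\rho$* is an input distribution $P_X$ with a nonempty set $\mathcal G$ of measurable rules $g:\mathcal X\to\{-1,+1\}$ satisfying $Eg(X)=v$. The set may be infinite and need not be separated. The learner knows the class, $\rho$, and $q$.

### 3.2 The three worlds

Under $\mathsf N$, the tokens $Y_{ij}$ are independent signs with mean $qv$, independent of the features. In the other worlds $Y_{ij}=Z_i\xi_{ij}$. Under $\mathsf E$, the states $Z_i$ are independent signs with mean $v$, independent of the features. Under $\mathsf R_g$, we have $Z_i=g(X_i)$. One token thus has the same marginal law in every world. The case $\rho=1/2$ is the model analyzed by Anonymous (2027).

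### 3.3 Designs and minimax risk

A *fixed* design chooses the number of tokens for each type in advance. It is *sparse* if at most one type receives more than one token. A *sequential* design takes each token from an old or new type, chosen using the tokens seen so far and independent randomness. In every design, the features enter only the final decision.

The risk of a decision $\widehat H\in\{\mathsf N,\mathsf E,\mathsf R\}$ is

$$\max\Big\{P_{\mathsf N}(\widehat H\ne\mathsf N),\ P_{\mathsf E}(\widehat H\ne\mathsf E),\ \sup_{g\in\mathcal G}P_{\mathsf R_g}(\widehat H\ne\mathsf R)\Big\}.$$

Let $e_{\rm fix}(B)$, $e_{\rm sp}(B)$, and $e_{\rm seq}(B)$ be its infimum over randomized decisions and designs of each kind with at most $B$ tokens.

## 4 The Value of Repetition

Let $\tau$ be a stopping rule for the tokens of one type. Write $Q_u^\tau$ for the law of those tokens when the state has mean $u\in[-1,1]$, and set

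$$D_\tau(u)=D_{\rm KL}(Q_u^\tau\,\|\,Q_v^\tau).$$

For a constant $\tau=r$, abbreviate

$$D_r=D_r(1)=-E\log\big(1-\rho+\rho\,\omega^{-(\xi_1+\dots+\xi_r)}\big),\qquad V=V(\rho,q)=\max_{r\ge1}\frac{D_r}{rD_1}.$$

The maximum exists because $D_r\le-\log(1-\rho)$.

**Theorem 1** (Exact value of repetition). *Fix $\rho$, $q$, and $\varepsilon\in(0,1)$.*

*(a) There are $C,\gamma>0$, depending only on $\rho,q,\varepsilon$, such that every class of prevalence $\rho$ and every integer $B\ge1$ satisfy*

$$e_{\rm sp}\big((V+\varepsilon)B\big)\le C\,e_{\rm fix}(B)^\gamma.$$

*(b) For every $\delta>0$, there are a finite class of prevalence $\rho$ and a budget $B$ with*

$$e_{\rm fix}(B)\le\delta,\qquad e_{\rm sp}\big((V-\varepsilon)B\big)\ge\tfrac12-\delta.$$

*For any $\kappa>1$, the class can be chosen with all pairwise disagreement probabilities within a factor $\kappa$ of one another.*

Thus $V$ is the infimum of the factors $c$ for which $e_{\rm fix}(B_n)\to0$ implies $e_{\rm sp}(cB_n)\to0$ along every sequence of classes and budgets.

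The proof of (a) places a prior on $\mathcal G$ and continuously exchanges repeated types for singletons. At each moment, the class affects a new observation only through the posterior mean $u$ of its state. The comparison therefore reduces to $D_r(u)\le VrD_1(u)$, for which the worst case is $u=1$.

The classes in (b) realize that case. Each rule is a conjunction of two Boolean features. The first marks a small region free of the rare state, and the second comes from a pool too large to search with the available data. The only detectable trace of the rule is the absence of rare states in one of many candidate regions. Appendix B gives both arguments.

## 5 The Critical Prevalence

Although $V$ involves every repetition count, the first two determine whether it exceeds one. For $r\in\{1,2\}$,

$$D_r=-\eta^r\log\Big(1+\frac{q\rho}{\eta^r}\Big)-(1-\eta)^r\log\Big(1-\frac{q\rho}{(1-\eta)^r}\Big).$$

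**Theorem 2** (Critical prevalence). *For each $q\in(0,1)$, the equation $D_2=2D_1$ has a unique solution $\rho_c(q)\in(0,1/2]$, and*

$$V(\rho,q)=1\iff\rho\ge\rho_c(q).$$

*The function $\rho_c$ is strictly decreasing, with limit $1/3$ as $q\to0$ and limit $0$ as $q\to1$.*

When the minority state is rare, noise explains one minority token easily but explains two much less easily. A pair can then carry more than twice the evidence of a singleton. The proof studies the redundancy of two tokens of different qualities and shows that, after normalization, it increases in both qualities. Its limit at quality zero has the sign of $1-3v$, which gives the constant $1/3$. The same monotonicity reduces every repetition count to pairs.

**Corollary 1** (Sparse replication is optimal to first order). *Fix $\rho\in[1/3,1/2]$, any $q$, and $\varepsilon>0$. Along every sequence of classes of prevalence $\rho$, if $e_{\rm fix}(B_n)\to0$ then $e_{\rm sp}((1+\varepsilon)B_n)\to0$. The constant $1/3$ cannot be lowered.*

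This follows directly from Theorems 1 and 2. At the other extreme, the loss is unbounded.

**Proposition 1** (Rare states). *For fixed $q$, as $\rho\to0$, the value $V$ and any maximizing count $r^\star$ satisfy*

$$V\sim\frac{(1-q^2)\log\omega}{2q}\cdot\frac1{\rho\log(1/\rho)},\qquad r^\star\sim\frac{\log(1/\rho)}{q\log\omega}.$$

## 6 Sequential Repetition

A sequential design can abandon a type that looks ordinary and keep reading one that looks rare. For integers $a,b\ge1$, let $\tau_{a,b}$ stop when the token sum of a type first reaches $a$ or $-b$. Define

$$V_{\rm seq}=\sup_{a,b\ge1}\ \sup_{u\ne v}\ \frac{D_{\tau_{a,b}}(u)}{E\tau_{a,b}\cdot D_1(u)},$$

where $E\tau_{a,b}$ is computed for a state with mean $v$.

**Theorem 3** (Exact value of sequential repetition). *Both parts of Theorem 1 hold with $e_{\rm seq}$ and $V_{\rm seq}$ in place of $e_{\rm fix}$ and $V$. For fixed $q$, we have $V_{\rm seq}\sim2\eta/\rho$ as $\rho\to0$. At $\rho=1/2$,*

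$$\lim_{q\to0}V_{\rm seq}=\nu:=\sup_{0<t<1}\frac{2\,[t+(1-t)\log(1-t)]}{t\operatorname{artanh}t}\approx1.12.$$

The upper bound covers designs that revisit types and coordinate across them. Those abilities do not increase the largest gain, which is approached by running the same two-boundary test on each type. Appendix D gives the proof.

## 7 Numerical Values

Solving $D_2=2D_1$ gives the following rounded values.

| Noise rate $\eta$ | 0.1 | 0.2 | 0.3 | $\to0.5$ |
|---|---|---|---|---|
| Critical prevalence $\rho_c$ | 0.17 | 0.25 | 0.30 | $1/3$ |

The prevalences $0.1$ and $0.02$ correspond to one CLINC150 domain and an average Omniglot alphabet in Anonymous (2027). At $\eta=0.1$ they give $V\approx1.2$ with $r^\star=2$, and $V\approx3.2$ with $r^\star=3$. These are extremal values over classes and do not predict performance on either dataset.

## 8 Discussion

Repeated tokens can serve two purposes. They establish persistence, and they sharpen the evidence that a region contains no rare states. For fixed designs, the second use can repay its cost exactly below $\rho_c$.

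The results compare budgets at which risk vanishes. They do not compare error exponents, since Theorem 1(a) turns risk $\delta$ into $C\delta^\gamma$. The test in that part comes from a minimax theorem and need not be efficient. Designs that use features to select types, and models with unknown noise or prevalence, are not covered.

## 9 Conclusion

The most that repetition can save in telling a rule from exceptions is determined by the tokens of a single type. One probe and singletons are asymptotically optimal among fixed designs, for every class and noise level, exactly when the rarer state covers at least a third of the types.

## Reproducibility Statement

All proofs appear in the appendix. The numerical values are evaluations of the displayed formulas, and no proof depends on them.

## AI Use Statement

A language model developed the results and wrote this paper. The proofs have not been machine-checked.

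## A Proof Preliminaries

Logarithms are natural. Constants $C<\infty$ and $\gamma\in(0,1]$ may change between lines and never depend on the class, prior, design, or budget.

We use two standard tail bounds. A martingale with at most $B$ increments, each bounded by $c$, moves by at least $x$ with probability at most $2e^{-x^2/(2Bc^2)}$ (Azuma–Hoeffding). A Poisson variable differs from its mean $\lambda$ by at least $x$ with probability at most $2e^{-x^2/(2\lambda+2x)}$.

For $s$ in the compact space $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$, define

$$t_s=\tanh(s\operatorname{artanh}q),\qquad \theta_s=\frac{t_s}{1+vt_s},\qquad \ell(u,s)=\frac{1+ut_s}{1+vt_s}=1+(u-v)\theta_s.$$

Then $0\le\ell\le1/\rho$. As a function of the state $z$, the probability of a token string with sum $s$ is proportional to $1+zt_s$. Hence $dQ_u^\tau/dQ_v^\tau=\ell(u,S_\tau)$, where $S_\tau$ is the final sum. The values $s=\pm\infty$ represent exact observation of the state, and $D_\infty(u)$ denotes the corresponding divergence.

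**Lemma 1.** *For any sequential design, the record of choices and tokens has the same law under $\mathsf E$ and every $\mathsf R_g$. Let $S_i$ be the token sum of type $i$. Given the record, the features are independent, with law $P_X$ under $\mathsf E$ and density $\ell(g(x),S_i)$ relative to $P_X$ under $\mathsf R_g$. The conditional mean of $Z_i$ is $m_{S_i}$, where $m_s=v+(1-v^2)\theta_s$.*

*Proof.* In each of these worlds the pairs $(X_i,Z_i)$ are independent and $EZ_i=v$. Given all pairs, the probability of a record is $\prod_i(1+Z_it_{S_i})$ times a factor depending only on the record. Averaging gives the first claim, and Bayes' rule gives the others. □

Let $f(x)=f_1(x)=x\log x-x+1$. For $1/2\le\beta<1$, let

$$f_\beta(x)=\frac{\beta x+1-\beta-x^\beta}{1-\beta}.$$

Define $H(s,u)=f(\ell(u,s))/D_1(u)$ for $u\ne v$. Under $Q_v^\tau$,

$$EH(S_\tau,u)=\frac{D_\tau(u)}{D_1(u)}.\tag{1}$$

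**Lemma 2.** *The function $H$ extends continuously to $\overline{\mathbb Z}\times[-1,1]$ and is therefore bounded. As $\beta\uparrow1$, we have $f_\beta/f\to1$ uniformly on $[0,1/\rho]\setminus\{1\}$. The ratio $f(x)/(x-1)^2$ is decreasing and at most one.*

*Proof.* Taylor's formula gives $f_\beta(x)=(x-1)^2k_\beta(x)$ with

$$k_\beta(x)=\int_0^1\beta(1-y)(1-y+yx)^{\beta-2}\,dy.$$

The integrand is at most $(1-y)^{-1/2}$. Thus $k_\beta(x)$ is positive and jointly continuous on $[1/2,1]\times[0,1/\rho]$, which proves uniform convergence. Also, $k_1$ decreases from $k_1(0)=1$. Finally, $f(\ell(u,s))$ and $D_1(u)$ are each $(u-v)^2$ times a continuous function, and for $D_1$ that function is positive. □

**Lemma 3.** *For $r\in\{1,2,\dots,\infty\}$ and $u\in[-1,1]$,*

$$D_r(u)\le\frac{D_r(1)}{D_1(1)}\,D_1(u).$$

*Proof.* Let $t=t_S$, where $S$ is the sum of $r$ tokens from a balanced state. This variable is symmetric, and

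$$D_r(u)=E\Big[(1+ut)\log\frac{1+ut}{1+vt}\Big],\qquad D_r(v)=D_r'(v)=0,\qquad D_r''(w)=E\frac{t^2}{1-w^2t^2}.$$

Because $|t|\in\{0\}\cup[q,1]$, the even function

$$\varphi_r(w)=\frac{D_r''(w)}{D_1''(w)}=E\,\frac{t^2(1-w^2q^2)}{q^2(1-w^2t^2)}$$

is nondecreasing on $[0,1)$. By Taylor's formula,

$$c:=\frac{D_r(1)}{D_1(1)}=\frac{\int_v^1(1-w)D_1''(w)\varphi_r(w)\,dw}{\int_v^1(1-w)D_1''(w)\,dw}\ \ge\ \varphi_r(v).\tag{2}$$

Put $h(u)=cD_1(u)-D_r(u)$, so that $h''=(c-\varphi_r)D_1''$. For some $w_0\in[v,1]$, the function $h$ is convex on $[0,w_0]$ and concave on $[w_0,1]$. Since $h(v)=h'(v)=0$, it is nonnegative on the first interval, and $h'(0)\le0$. Since $h(1)=0$, it is nonnegative on the second interval too. Finally, $h''$ is even, so $h(-u)=h(u)-2uh'(0)\ge0$ for $u\in[0,1]$. □

## B Proof of Theorem 1

Fix a finitely supported prior $\pi$ on $\mathcal G$. For a list $\mathbf s=(s_1,\dots,s_T)$ in $\overline{\mathbb Z}$ and independent $X_i\sim P_X$, put

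$$L=\sum_g\pi(g)\prod_i\ell(g(X_i),s_i),\qquad W(\mathbf s)=E\min(L,1),\qquad A(\mathbf s)=EL^\beta.$$

By Lemma 1, $W(\mathbf s)$ is the least sum of the two errors in testing $\mathsf E$ against the $\pi$-mixture of rules, given token sums $\mathbf s$. Let $W_N$ be its average over the tokens of $N$ singletons.

Both $W$ and $A$ are at most one. By Jensen's inequality, neither decreases when observations are discarded or randomly processed. Splitting according to whether $L\le1$, Hölder's inequality gives

$$W\le A\le W^\beta+W^{1-\beta}\le2W^{1-\beta}.\tag{3}$$

**Lemma 4** (Transfer to singletons). *Fix $c\ge1$ and $\varepsilon\in(0,1)$. Suppose that $T\le B$ and $\sum_iH(s_i,u)\le cB$ for all $u$. Then, for $N=\lceil(c+\varepsilon)B\rceil$,*

$$W_N\le CW(\mathbf s)^\gamma+Ce^{-\gamma B},$$

*where $C,\gamma$ depend only on $\rho,q,c,\varepsilon$.*

*Proof.* Choose $\zeta>0$ with $\zeta(1+\max H)\le\varepsilon/3$. By Lemma 2 there is $J\ge1$ such that $|H(s,u)-H(\pm\infty,u)|\le\zeta$ for all $u$ whenever $\pm s>J$. Replace each such $s_i$ by $\pm\infty$. This does not increase $W$, because an observation with index $s$ can be generated from one with index $\pm\infty$: keep the feature with probability $\theta_s/\theta_{\pm\infty}$, and otherwise redraw it from $P_X$.

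The new list is described by a count vector $n$ on $\Sigma=\{-\infty,-J,\dots,J,\infty\}$. Define two rate vectors by

$$\lambda_s=n_s+\frac{\zeta B}{|\Sigma|},\qquad \lambda'_{\pm1}=\Big(c+\frac{2\varepsilon}3\Big)B\,\frac{1\pm qv}2,$$

with $\lambda'_s=0$ for other $s$. For every $u$,

$$\sum_s\lambda_sH(s,u)\le(c+\varepsilon/3)B,\qquad \sum_s\lambda'_sH(s,u)=(c+2\varepsilon/3)B.$$

Lemma 2 therefore provides $\beta<1$, depending only on $\rho,c,\varepsilon$, such that

$$\sum_s(\lambda'_s-\lambda_s)f_\beta(\ell(u,s))\ge0\quad\text{for all }u.\tag{4}$$

Consider any count vector $k$, with likelihood ratio $L$. Let $u(x)$ be the posterior mean of $g(x)$, taken to be $v$ if $L=0$. Adding a feature $X$ with index $s$ multiplies $L$ by $\ell(u(X),s)$. This factor has conditional mean one, since every rule has mean $v$. Hence

$$A(k+\mathbf 1_s)-A(k)=-(1-\beta)\,E\big[L^\beta f_\beta(\ell(u(X),s))\big].\tag{5}$$

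Let $\bar A(\lambda)$ be the mean of $A$ at independent Poisson counts with rates $\lambda$. Its derivative in $\lambda_s$ is the Poisson average of (5). By (4), $\bar A$ is nonincreasing along the segment from $\lambda$ to $\lambda'$.

Poisson counts with rates $\lambda$ dominate $n$ except with probability $Ce^{-\gamma B}$. Counts with rates $\lambda'$ describe a Poisson number of singletons, which is at most $N$ except with probability $Ce^{-\gamma B}$. Consequently,

$$W_N\le\bar A(\lambda')+Ce^{-\gamma B}\le\bar A(\lambda)+Ce^{-\gamma B}\le A(n)+Ce^{-\gamma B}.$$

Now apply (3). □

*Proof of Theorem 1(a).* Take a fixed design with counts $r_i$, budget $B$, and risk $e$. Its token sums $S_i$ are independent. By (1) and Lemma 3, $EH(S_i,u)\le Vr_i$. Apply Azuma–Hoeffding at each point of a finite net of $[-1,1]$ and use the uniform continuity of $H$. This gives

$$P\Big(\sum_iH(S_i,u)\le(V+\varepsilon)B\ \text{ for all }u\Big)\ge1-Ce^{-\gamma B}.\tag{6}$$

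For every prior,

$$(2\eta)^B\le EW(\mathbf S)\le2e.\tag{7}$$

The right inequality holds because the decision yields a test of $\mathsf E$ against the mixture. For the left, each token value has conditional probability at least $\eta$. Both data laws therefore dominate $(2\eta)^B$ times the law in which all tokens are independent fair signs.

Let $N=\lceil(V+2\varepsilon)B\rceil$. Apply Lemma 4 on the event in (6), use $W_N\le1$ off it, and average. Jensen's inequality and (7) give

$$W_N\le C(2e)^\gamma+C\exp(-\gamma B)\le C e^{\gamma},$$

where $e^\gamma$ is a power of the risk and the constants have been adjusted.

The minimax theorem of Fan (1953) permits interchanging a minimum over a compact convex set with a supremum over a convex set, when the payoff is continuous and convex in the first variable and concave in the second. Tests on $N$ singletons form a weak-$*$ compact convex subset of $L^\infty(P_{\mathsf E})$. The sum of errors is continuous and affine in the test, since $P_{\mathsf R_g}\ll P_{\mathsf E}$, and it is affine in $\pi$. Hence one test has error at most $\sup_\pi W_N$ under $\mathsf E$ and under every $\mathsf R_g$.

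Add a probe type with $\lceil\varepsilon B\rceil$ tokens, as in Anonymous (2027). Its token mean is $qv$ under $\mathsf N$ and $\pm q$ given a persistent state. Declare $\mathsf N$ if the absolute token average is below $q(1+v)/2$, and otherwise use the singleton test. The probe errs with probability at most $C\exp(-\gamma B)$, which (7) again bounds by a constant times a power of the risk.

For $B\ge2/\varepsilon$, the total cost is at most $(V+4\varepsilon)B$. For smaller $B$, (7) bounds the risk below, so the claim holds after enlarging $C$. Replace $\varepsilon$ by $\varepsilon/4$ and take the infimum over designs. □

Part (b) is the case $u=1$, $\tau=r^\star$, $c=V-\varepsilon$ of the next lemma.

**Lemma 5** (Extremal classes). *Let $\tau$ be a constant or some $\tau_{a,b}$. Let $u\ne v$ and $0<c<D_\tau(u)/(E\tau\,D_1(u))$. For any $\delta>0$ and $\kappa>1$, there are a finite class of prevalence $\rho$, with pairwise disagreements within a factor $\kappa$, and a budget $B$ with the following properties. A design that reads one probe and applies $\tau$ to the other types has risk at most $\delta$ within budget $B$, whereas $e_{\rm sp}(cB)\ge1/2-\delta$.*

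*Proof.* Let $U$ equal $u$ with probability $p$ and $u'=(v-pu)/(1-p)$ otherwise. For small $p$ we have $|u'|<1$, $EU=v$, and $u'-v=O(p)$. Thus

$$d_\tau:=ED_\tau(U)=pD_\tau(u)+O(p^2),$$

and likewise for $d_1:=ED_1(U)$. Fix $p$ and then $\zeta\in(0,1)$ small enough that

$$c(1+\zeta)\,E\tau\,d_1<(1-\zeta)^2d_\tau,\qquad 1-v^2\le\kappa(1-EU^2).$$

For $T\to\infty$, set

$$B=\lceil(1+\zeta)T\,E\tau\rceil,\quad N=\lfloor cB\rfloor,\quad M=\lfloor e^{(1-\zeta)Td_\tau}\rfloor,\quad K=\lceil T\rho^{-2(N+1)}\rceil.$$

Then $Nd_1\le(1-\zeta)\log M$ for large $T$.

A feature vector consists of independent copies $U_1,\dots,U_M$ of $U$ and signs $g_{jk}$ for $j\le M$, $k\le K$. Given the $U_j$, these signs are independent and $g_{jk}$ has mean $U_j$. The rules are the coordinates $g_{jk}$, each of which has mean $v$. Two distinct rules disagree with probability $(1-EU^2)/2$ or $(1-v^2)/2$.

We first show that repetition succeeds. Use $\lceil\sqrt T\rceil$ probe tokens to test for $\mathsf N$, and then apply $\tau$ to $T$ types, stopping if the budget runs out. In the persistent worlds this happens with probability tending to zero. Declare $\mathsf R$ if

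$$\max_j\Lambda_j\ge\log M+\sqrt T,\qquad \Lambda_j=\sum_{i=1}^T\log\ell(U_j(X_i),S_i),$$

and declare $\mathsf E$ otherwise. Under $\mathsf E$ we have $Ee^{\Lambda_j}=1$, so the threshold is crossed with probability at most $e^{-\sqrt T}$. Under the rule $g_{jk}$, the summands of $\Lambda_j$ are independent and bounded, with mean $d_\tau$ and a law that does not depend on $j,k,T$. By the law of large numbers, the risk tends to zero.

We next show that sparse designs fail. Give the learner $N$ singletons and the exact state of one more type, encoded as $S_0=\pm\infty$. In the persistent worlds, these data simulate any sparse design of budget $cB$. Put

$$L_{jk}=\prod_{i=0}^N\ell(g_{jk}(X_i),S_i),\qquad L_j=\prod_{i=0}^N\ell(U_j(X_i),S_i).$$

The uniform mixture of rules has likelihood ratio $L=(MK)^{-1}\sum L_{jk}$. All remaining expectations are under $\mathsf E$. Given the $S_i$ and all $U_j(X_i)$, the variables $L_{jk}$ are independent, have means $L_j$, and are at most $\rho^{-(N+1)}$. Therefore

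$$E\Big|L-\frac1M\sum_jL_j\Big|\le\frac{\rho^{-(N+1)}}{\sqrt K}\to0.$$

Given only the $S_i$, the $L_j$ are independent and identically distributed with mean one. Truncating at $M^{1-\zeta/2}$ and bounding the conditional variance of the truncated average gives

$$E\Big|\frac1M\sum_jL_j-1\Big|\le2E\big[L_1\mathbf 1\{L_1>M^{1-\zeta/2}\}\big]+M^{-\zeta/4}.$$

Under the measure $L_1\,dP_{\mathsf E}$, the variable $\log L_1$ is a sum of $N$ independent bounded terms with mean $d_1$ and one term at most $\log(1/\rho)$. Since $Nd_1\le(1-\zeta)\log M$, Chebyshev's inequality shows that the right side tends to zero.

Thus $E|L-1|\to0$. The sum of errors between $\mathsf E$ and the mixture is at least $1-o(1)$, so the sparse risk is at least $1/2-o(1)$. □

## C Proofs of Theorem 2 and Proposition 1

For $a,b\in[0,1)$, let $Y,Y'$ be independent signs with means $a,b$. They represent tokens of qualities $a,b$ from the state $+1$. Define their redundancy

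$$G(a,b)=E\log\frac{1+abYY'+v(aY+bY')}{(1+vaY)(1+vbY')}.$$

This function is symmetric, and $G(0,b)=0$.

Let $S$ be the sum of $r$ tokens from the state $+1$. Given $|S|>0$, its sign has mean $|t_S|$. Using $D_r=E\log\ell(1,S)$ and $t_{s+y}=(t_s+qy)/(1+t_sqy)$ for $y=\pm1$, we obtain

$$D_{r+1}=D_r+D_1-E\,G(|t_S|,q).\tag{8}$$

In particular, $2D_1-D_2=G(q,q)$.

**Lemma 6.** *On $(0,1)^2$, the function*

$$\widetilde G(a,b)=\frac{(1-a^2v^2)(1-b^2v^2)}{a^2b^2}\,G(a,b)$$

*is strictly increasing in each variable. Its limit at $(0,0)$ is $\frac12(1-v)^2(1+v)(1-3v)$.*

*Proof.* Put $v_\pm=(v\pm b)/(1\pm vb)$ and $\psi(w)=E\log(1+waY)$. Then $v_-<v<v_+$, and

$$G=\tfrac{1+b}2\psi(v_+)+\tfrac{1-b}2\psi(v_-)-\psi(v),\qquad \psi'(w)=\frac{a^2(1-w)}{1-a^2w^2}.$$

With $k(w)=(1-a^2v^2)/(1-a^2w^2)$, it follows that

$$\frac{1-a^2v^2}{a^2}\,G=\frac{1+b}2\int_v^{v_+}(1-w)k(w)\,dw-\frac{1-b}2\int_{v_-}^v(1-w)k(w)\,dw.\tag{9}$$

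Differentiating in $a^2$ replaces $k(w)$ by $(w^2-v^2)/(1-a^2w^2)^2$. This function is even and has the sign of $|w|-v$. The first integral then contributes positively, and the part of the subtracted integral with $|w|\le v$ contributes nonnegatively.

If $v_-<-v$, reflect the remaining part onto $(v,|v_-|)$. Here $|v_-|\le b\le v_+$, so it can be combined with the first integral. The combined weight is

$$\tfrac{1+b}2(1-w)-\tfrac{1-b}2(1+w)=b-w>0.$$

Hence the derivative is positive in all cases. Symmetry gives monotonicity in $b$.

As $a\to0$, we have $k\to1$, and (9) tends to

$$\frac{(1-v)^2}2\left[1-\frac{(1-b^2)\big(1+(v^2+2v)b^2\big)}{(1-v^2b^2)^2}\right]=\frac{(1-v)^2}2(1-2v-3v^2)\,b^2+O(b^4).$$

This gives the stated iterated limit, which equals the joint limit by monotonicity. □

*Proof of Theorem 2.* If $G(q,q)<0$, then $D_2>2D_1$ and $V>1$. If $G(q,q)\ge0$, Lemma 6 gives $G(a,q)\ge0$ for all $a\ge q$. Since $|t_S|\in\{0\}\cup[q,1)$, equation (8) gives $D_r\le rD_1$ for all $r$. Thus $V=1$ exactly when $D_2\le2D_1$.

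By (2), $D_2/D_1$ is a weighted average of the strictly increasing function $\varphi_2$ over $[v,1]$. Neither $\varphi_2$ nor the weight depends on $v$. The ratio is therefore continuous and strictly increasing in $v$. As $v\to1$, it tends to

$$\varphi_2(1)=\frac{2(1+q^2)}{1-q^2}>2.$$

For $v\le1/3$, Lemma 6 gives $G(q,q)>0$, so the ratio is below two. Hence there is a unique root $\rho_c(q)$, it lies in $(0,1/3)$, and $V=1$ exactly when $\rho\ge\rho_c(q)$.

At prevalence $\rho_c(q)$, Lemma 6 gives $G(q',q')>0$ for $q'>q$. Therefore $\rho_c(q')<\rho_c(q)$. For any $\rho<1/3$, the limit in Lemma 6 is negative, so $\rho_c(q)>\rho$ for small $q$. For fixed $\rho$ and $q\to1$, both $D_1$ and $D_2$ tend to $-\log(1-\rho)$, so eventually $\rho_c(q)<\rho$. These observations give the two limits. □

*Proof of Proposition 1.* Expanding the formula in Section 5 gives

$$D_1\sim\frac{2q^2\rho^2}{1-q^2}.\tag{10}$$

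Put $\rho'=\rho/(1-\rho)$ and $\chi(y)=1-y^{-1}\log(1+y)$. Then $0\le\chi(y)\le\min(1,y)$, and $\chi(y)\to1$ as $y\to\infty$. For $r$ tokens with sum $S$, the likelihood ratio of state $-1$ to state $+1$ is $\omega^{-S}$. Changing measure gives

$$D_r=\log(1+\rho')-\rho'+\rho'E\big[\chi(\rho'\omega^{-S})\mid Z=-1\big].$$

The first two terms sum to $O(\rho^2)$. Given $Z=-1$, the variable $\log\omega^{-S}$ is a sum of $r$ independent bounded terms with mean $q\log\omega$.

Set $r_0=\log(1/\rho)/(q\log\omega)$ and fix $\varepsilon\in(0,1)$. For $r=\lceil(1+\varepsilon)r_0\rceil$, we have $\rho'\omega^{-S}\to\infty$ in probability, so $D_r\sim\rho$.

For $r\le(1-\varepsilon)r_0$, Azuma–Hoeffding gives $\omega^{-S}\le\rho^{-1+\varepsilon/2}$ except with probability $2\rho^\gamma$. Thus $D_r=O(\rho^{1+\gamma})=o(\rho/r_0)$ uniformly in this range. For all other $r$, use $D_r/r\le-\log(1-\rho)/r$.

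Letting $\varepsilon\to0$ shows that $\max_rD_r/r\sim\rho/r_0$ and that every maximizer is asymptotic to $r_0$. Divide by (10). □

## D Proof of Theorem 3

The value $V_{\rm seq}$ is finite by (1) and Lemma 2, and is at least one because $\tau_{1,1}=1$. The analogue of Theorem 1(b) follows from Lemma 5.

For the analogue of (a), it suffices to prove (6) with $V_{\rm seq}$ in place of $V$. The rest of that proof applies to sequential designs unchanged. By padding, we may assume that exactly $B$ tokens are used.

Let $\sigma(s)=sm_s/q$. Suppose the next token $Y$ comes from a type with state $Z$ and current sum $s$. By Lemma 1, conditionally on the record,

$$Em_{s+Y}=m_s,\qquad E\big[(s+Y)m_{s+Y}\big]=E\big[(s+Y)Z\big]=sm_s+q.$$

Hence, as functions of the number $n$ of tokens read,

$$\sum_i\theta_{S_i}\qquad\text{and}\qquad\sum_i\sigma(S_i)-n\tag{11}$$

are martingales starting at zero. Their increments are bounded because $m_s$ converges exponentially as $s\to\pm\infty$. For one type and $\tau=\tau_{a,b}$, optional stopping gives

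$$E\theta_{S_\tau}=0,\qquad E\sigma(S_\tau)=E\tau.\tag{12}$$

Fix $u$ and put $\Phi(s)=H(s,u)-V_{\rm seq}\sigma(s)$. Equations (1) and (12) give $E\Phi(S_\tau)\le0$, with $u=v$ handled by continuity. The probabilities of $S_\tau=a$ and $S_\tau=-b$ are proportional to $-\theta_{-b}$ and $\theta_a$. Therefore

$$\frac{\Phi(a)}{\theta_a}\le\frac{\Phi(-b)}{\theta_{-b}}\qquad\text{for all }a,b\ge1.$$

Let $\mu_u$ be the supremum of the left side. It lies between $\Phi(1)/\theta_1$ and $\Phi(-1)/\theta_{-1}$, so it is bounded uniformly in $u$. For every integer $s$,

$$H(s,u)\le V_{\rm seq}\,\sigma(s)+\mu_u\theta_s.$$

Summing over types and applying Azuma–Hoeffding to both martingales in (11) proves (6).

We next take $\rho=1/2$. Then $m_s=\theta_s=t_s$ and $\sigma(s)=t_s\operatorname{artanh}(t_s)/(q\operatorname{artanh}q)$. Pinsker's inequality gives $D_1(u)\ge q^2u^2/2$, and Lemma 2 gives $f(1+ut_s)\le u^2f(1-|t_s|)$. Hence

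$$H(s,u)\le\frac{2f(1-|t_s|)}{q^2}\le\nu\,\frac{\operatorname{artanh}q}q\,\sigma(s).$$

By (1) and (12), $V_{\rm seq}\le\nu\operatorname{artanh}(q)/q$.

Conversely, fix $t\in(0,1)$ and take $u=1$, $a=1$, and $b=\lceil\operatorname{artanh}(t)/q\rceil$. By (12), the ratio defining $V_{\rm seq}$ equals

$$\frac{t_bf(1+q)+qf(1-t_b)}{t_b(1+b)D_1}\ \longrightarrow\ \frac{2f(1-t)}{t\operatorname{artanh}t}\qquad(q\to0).$$

This proves the balanced limit.

Finally, fix $q$ and let $\rho\to0$. Let $p_\pm$ be the probability that $\tau=\tau_{a,b}$ exits at $-b$ given $Z=\pm1$. The gambler's ruin formula and Wald's identity give

$$p_-=\frac{1-\omega^{-a}}{1-\omega^{-a-b}},\qquad p_+=\omega^{-b}p_-,$$

$$qE[\tau\mid Z=1]=a(1-p_+)-bp_+,\qquad qE[\tau\mid Z=-1]\le b.$$

For the lower bound, take $u=1$, $a=1$, and $b=\lceil2\log(1/\rho)/\log\omega\rceil$. Then $p_+\le\rho^2$ and $E\tau\le(1+\rho b)/q$. The quantity $D_\tau(1)$ is the relative entropy between Bernoulli laws with parameters $p_+$ and $p_++\rho(p_--p_+)$, so $D_\tau(1)\sim\rho(1-\omega^{-1})$. By (10),

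$$V_{\rm seq}\ge(1-o(1))\,\frac{q(1-\omega^{-1})\rho}{D_1}\sim\frac{1-q}\rho.$$

For the upper bound, the exit side can be generated from a channel that reveals $Z$ with probability $p_--p_+$ and otherwise erases it. Data processing and Lemma 3 give

$$\frac{D_\tau(u)}{D_1(u)}\le p_-\frac{D_\infty(u)}{D_1(u)}\le p_-\,\frac{-\log(1-\rho)}{D_1}.$$

Moreover,

$$p_-\le\frac{a(1-\omega^{-1})}{1-\omega^{-b}},\qquad qE\tau\ge(1-\rho)\,a\,\big(1-(b+1)\omega^{-b}\big).$$

For any $\varepsilon>0$, these bounds provide $b_0$ such that the defining ratio is at most $(1+\varepsilon+o(1))(1-q)/\rho$, uniformly in $a$, $u$, and $b>b_0$.

For $b\le b_0$, we have $|\theta_{S_\tau}|\le1/(1-t_{b_0})$. Using $f(1+x)\le x^2$, $D_1(u)\ge q^2(u-v)^2/2$, and $E\tau\ge1$, the ratio is then bounded independently of $\rho$. Hence $V_{\rm seq}\sim(1-q)/\rho=2\eta/\rho$. □
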